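# The minimax regret of two-group fair online allocation with paid data peaks at $T^{5/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fair online allocation when information on a binary protected attribute must be bought from one of $K$ sources, and each unit of final imbalance between the two groups costs $L$. The known regret bound over $T$ users is $O(L\sqrt{KT\log K})$. We determine the minimax regret up to one logarithmic factor, for all $K\ge2$ and all $L\ge1$ outside an arbitrarily narrow relative window around $\sqrt{\pi T/2}$. The regret is not monotone in $L$. For fixed $K$ it grows as $L^{3/4}\sqrt T$, then as $L^{1/3}T^{2/3}$, and reaches $T^{5/6}$. At $L=\sqrt{\pi T/2}$ it drops to $T^{2/3}$, and it eventually returns to $\sqrt T$. The cause is the residual noise in the attributes, which gives purchased data increasing returns and makes small trial purchases expensive.

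## 1 Introduction

We study the model of Molina, Gast, Loiseau and Perchet (2023). A decision maker meets $T$ users in sequence. For each user she pays one of $K$ data sources, observes a signal, and decides whether to select the user. At the end she pays a fairness penalty computed from the true protected attributes, which she knows only through the signals. In the leading example there are two groups, and the penalty is $L$ times the absolute difference between the numbers selected from each.

Molina et al. obtain regret $O(L\sqrt{KT\log K})$ in this example. They also observe that $\sqrt T$ cannot be improved, because the problem without a penalty contains a bandit problem. This leaves the role of fairness open. A decision maker who treats parity as a near-requirement takes $L$ large, and the bound is void once $L\ge\sqrt T$. *How far can the dependence on $L$ be improved, and what rate holds uniformly in $L$?*

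**Our contribution.** We prove lower and upper bounds that match up to a factor $\log(LT)$. With $L_c=\sqrt{\pi T/2}$, fixed $K\ge2$ and any fixed $\eta\in(0,1)$, they read as follows.

| Fairness weight | Minimax regret |
|---|---|
| $1\le L\le T^{2/5}$ | $L^{3/4}\sqrt T$ |
| $T^{2/5}\le L\le(1-\eta)L_c$ | $L^{1/3}T^{2/3}$ |
| $(1+\eta)L_c\le L\le T$ | $T^{2/3}$ |
| $T\le L\le T^{3/2}$ | $T/L^{1/3}$ |
| $L\ge T^{3/2}$ | $\sqrt T$ |

The factor $L$ can therefore be reduced but not removed. Up to the logarithm, the best rate valid for all weights is $T^{5/6}$, against $\sqrt T$ when attributes are observed. Section 3.3 also gives the optimal dependence on $K$.

**Related work.** Long-term fairness penalties with observed attributes were studied by Balseiro et al. (2021) and Celli et al. (2022). Agrawal and Devanur (2014) treat bandits with a concave global reward. Cai et al. (2020) study the purchase of information for fair allocation when distributions are known. To our knowledge, the bounds of Molina et al. were the best available for the present problem.

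Regret $T^{2/3}$ is known in other problems where exploration is costly. The closest mechanism is that of mean-variance bandits, where mixing arms is penalized (Vakili and Zhao, 2016). Sinha et al. (2021) use a free arm against costly ones, as we do. Merlis et al. (2025) obtain $T^{2/3}$ for regression with paid features and unknown noise. In our model all posteriors are known and the penalty is convex. The non-concavity appears only after averaging over the unobserved attributes. It is reminiscent of the non-concavity in the value of information of Radner and Stiglitz (1984).

Our testing argument follows Auer et al. (2002). Our algorithm uses optimistic plans as in Agrawal and Devanur (2014) and doubling epochs as in Jaksch et al. (2010). It also rejects a few arrivals to reduce discrepancy, as in online thinning (Dwivedi et al., 2019).

## 2 Preliminaries

### 2.1 Model and assumptions

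The vectors $(u_t,a_t,c_{t1},\dots,c_{tK})$ are i.i.d. with unknown law, with $|u_t|\le1$ and $a_t\in\{-1,1\}$. Source $k$ has price $p_k\in[0,1]$. At time $t$ the decision maker chooses $k_t$, observes $c_{tk_t}$ only, and chooses $x_t\in\{0,1\}$. Her payoff is
$$\sum_t u_tx_t-\sum_t p_{k_t}-L\Big|\sum_t a_tx_t\Big|.$$
She knows $K\ge2$, $L\ge1$, $T$, the prices, and the conditional expectations of $u_t$ and $a_t$ given each $c_{tk}$. This is the model of Molina et al. with $R(\delta)=L|\delta|$ and no public context.

From now on, $u$ and $\alpha$ denote a user's expected utility and attribute given the purchased signal. The user's *sign* is $+$ if $\alpha\ge0$ and $-$ otherwise. Put $v=(1-\alpha^2)/4$, and let $v^\pm$ equal $v$ for users of sign $\pm$ and $0$ for the others. The user's *feature vector* is $y=(u,\alpha,v^+,v^-)$.

For a set $A$ of users, let $Y(A)=(U,S,V^+,V^-)$ be the sum of their feature vectors, and let $V=V^++V^-$. Given the purchased signals, the attributes are independent. Writing $X_A=\sum_{t\in A}a_t$, the *gross value* of $A$ is
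$$G(A)=U-L\,\mathbb E|X_A|.$$
Expectations and medians of $X_A$ are always conditional on the signals.

### 2.2 Benchmark and regret

We keep the benchmark of Molina et al. The oracle knows the law, fixes its sequence of sources, and selects after seeing all the signals it has bought:
$$\mathrm{OPT}=\max_{k_1,\dots,k_T}\Big(\mathbb E\max_A G(A)-\sum_tp_{k_t}\Big).$$
The regret is $\mathrm{Reg}=\mathrm{OPT}-\mathrm{ALG}$, where $\mathrm{ALG}$ is the algorithm's expected payoff. Its minimax value is denoted $\mathcal R(K,L,T)$.

Fix $\eta\in(0,1)$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\eta$ and may change from line to line. We assume throughout that $T$ is large enough in terms of $\eta$.

## 3 Hard Instances, Algorithm and Regret Bounds

Call the weight *mild* if $L<(1+\eta)L_c$ and *strict* otherwise. Define
$$(\Lambda,\Gamma(n))=\begin{cases}\big(L,\ \min\{n,L\sqrt n\}\big)&\text{if $L$ is mild,}\\ \big(1,\ n\min\{1,T/L\}\big)&\text{if $L$ is strict.}\end{cases}$$
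In the hard instances, $\Lambda$ is the value of one informative signal. The quantity $\Gamma(n)$ is the loss from buying data for only $n$ users at a price that breaks even over $T$ users.

### 3.1 Overview of the hard instances

In an *erasure instance*, every user has a record, a finite-valued variable correlated with $(u_t,a_t)$. Source 1 is free and always returns a blank. Each source $k\ge2$ costs $p$. It returns the record with probability $\theta_k$, independently of everything else, and a blank otherwise. The posteriors do not depend on the match rates $\theta_k$, so the decision maker's prior knowledge reveals nothing about them.

**Mild weights.** All utilities equal 1, the population has a small bias $\mathbb Ea_t=2/L$, and the record is the attribute. One identified minority member offsets the bias of $L/2$ blank users, so a record is worth order $L$. However, $m$ blank users create a random imbalance that costs about $L\sqrt{2m/\pi}$. This cost is concave in $m$, so small campaigns are inefficient. It falls below $m$ for some $m\le T$ exactly when $L<L_c$.

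**Strict weights.** Records now carry group labels with a small error probability. Errors in opposite directions cancel more often in a large campaign, which again gives increasing returns. The effect weakens when $L>T$, because profitable campaigns then contain few errors.

### 3.2 Algorithm

Let $Z$ be standard normal, and let $P^\pm$ be independent Poisson variables with means $V^\pm$. Set
$$\gamma(S,V)=\mathbb E|S+2\sqrt VZ|,\qquad g(V^+,V^-)=2\min_j\mathbb E|P^--P^+-j|.$$
The algorithm replaces $G$ with
$$\Phi(Y)=\begin{cases}U-L\gamma(S,V)&\text{if $L$ is mild,}\\ U-\frac{24}{\eta}|S|-Lg(V^+,V^-)&\text{if $L$ is strict.}\end{cases}$$

An *action* is a pair $(k,Q)$, where $Q=\{y:\langle z,y\rangle>0\}$ for some $z\in\mathbb R^4$, possibly zero. Let $N_k$ be the number of purchases made so far from source $k$. Let $\hat y(k,Q)$ be the average of $y\mathbf 1_Q(y)$ over these purchases.

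A *plan* $w$ is a finitely supported distribution on actions, and $w_k$ is its total weight on source $k$. We write $\hat y(w)$, $p(w)$ and $\omega(w)$ for the $w$-averages of $\hat y(k,Q)$, $p_k$ and $1/N_k$. These always refer to the samples available when the plan was computed.

**Algorithm 1.** *Input:* an exploration length $n\le T/2$ and a mode, active or passive. Put $\epsilon=\log(LT)\sqrt{\Lambda K/n}$ and $b=C_0\log(LT)/\epsilon$.

1. Buy once from each source and select nobody.
2. Repeat the following exploration epoch until the lengths add up to $n$, shortening the last one if needed. Choose a plan maximizing
$$\Phi(T\hat y(w))-Tp(w)+C_1\Lambda bT\omega(w),$$
and execute it for length $\ell=\min_kN_k/w_k$. In passive mode, make the purchases but select nobody.
3. Execute the exploration plan with the smallest $\omega$ for length $(1-\epsilon^2)T-n$.
4. In any remaining rounds, buy from any source and select nobody.

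Here $C_0$ and $C_1$ are large constants. By Carathéodory's theorem in $\mathbb R^6$, each plan can be taken to use at most seven actions. An execution consists of one or two *passes* whose lengths add up to its length. A pass of length $x$ contains, for each action $(k,Q)$, a block of $\lceil xw(k,Q)\rceil$ purchases from source $k$. Appendix C specifies which users in $Q$ are selected.

### 3.3 Regret bounds

Define
$$\rho=\min\Big\{T,\ \min_{0<n\le T}\big[\Gamma(n)+T\sqrt{\Lambda K/n}\big]\Big\}.$$
Optimizing over $n$ shows that $\rho$ has the order of the minimum of $T$ and
$$\begin{cases}\sqrt{LKT}+\min\{L^{3/4}K^{1/4}T^{1/2},\ (LK)^{1/3}T^{2/3}\}&\text{if $L$ is mild,}\\ \sqrt{KT}+T\big(K/\max\{L,T\}\big)^{1/3}&\text{if $L$ is strict.}\end{cases}$$

**Theorem 3.1.** *If $|L/L_c-1|\ge\eta$, then $\mathcal R(K,L,T)\ge c\rho$. This holds even for algorithms that postpone all selections until time $T$.*

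**Theorem 3.2.** *For every $L\ge1$, we have $\mathcal R(K,L,T)\le C\rho\log(LT)$. If every source reveals the attribute, then regret $C\sqrt{KT}\log(LT)$ is achievable for every $L\ge1$.*

Taking $\eta=1/5$ gives the following.

**Corollary 3.3.** *Let $K\le\sqrt T$. For all $L\ge1$, we have $\mathcal R(K,L,T)\le CK^{1/3}T^{5/6}\log(LT)$. Moreover,*
$$\mathcal R(K,\sqrt T,T)\ge cK^{1/3}T^{5/6},\qquad \mathcal R(K,2\sqrt T,T)\le CK^{1/3}T^{2/3}\log T.$$

### 3.4 Sketch of proof

For the lower bound, we price the sources so that a full campaign breaks even at a match rate of order $1/\Lambda$. Either all rates are slightly below this level, or one is slightly above it. With $n$ purchases, one cannot detect a relative difference much smaller than $\sqrt{\Lambda K/n}$. An algorithm that stops before $n$ purchases therefore misses a profit of order $T\sqrt{\Lambda K/n}$. One that continues incurs the cost of exploration when no source is profitable. Appendix B gives the proof.

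For the upper bound, we show that a halfspace selection on one sample can be imitated online on another sample from the same source. Applied to the oracle's sample, this proves that the plans are optimistic. Applied to future users, it implements the plans. For strict weights, a second pass makes zero an exact median of the imbalance. The remaining loss, of order $\Gamma(n)$, comes from rejecting users during exploration or from the non-concavity of $\Phi$. Appendix C gives the proof.

## 4 Conclusion

Replacing unobserved attributes by their conditional means, as Molina et al. do, gives a concave problem at an error of order $L\sqrt T$. We have shown that for large $L$ this error term decides how hard it is to learn which data to buy.

Our lower bounds apply to any model that contains the two-group example. The upper bound is proved only for that example, and we make no claim about running time. The logarithmic factor, the window $L=(1+o(1))L_c$, and the case of more groups remain open.

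## A Technical Lemmas

Let $\psi(A)=\min_{j\in\mathbb R}\mathbb E|X_A-j|$. It equals $\mathbb E|X_A|$ when zero is a median of $X_A$.

**Lemma A.1.** *For every set $A$ of users, the following hold.*

(a) *$|\mathbb E|X_A|-\gamma(S,V)|\le2$, and every median of $X_A$ is within a universal constant $C_{\rm med}$ of $S$.*

(b) *$\psi$ is nondecreasing under inclusion, and $g$ is nondecreasing in each argument. Both $\psi(A)$ and $g(V^+,V^-)$ have order $\min\{V,\sqrt V\}$.*

(c) *If $V\ge1$, both equal $\sqrt{8V/\pi}+O(V^{-1/2})$.*

(d) *Let $0<\epsilon<1$. If $V\ge1/\epsilon$, or if all users of $A$ have $v\le\epsilon$, then $|\psi(A)-g(V^+,V^-)|\le C\epsilon\min\{V,\sqrt V\}$.*

*Proof.* (a) Let $\xi_i$ be independent and centered, with total variance $\sigma^2$. The Wasserstein-1 distance between $\sum\xi_i$ and $\sigma Z$ is at most $\sum\mathbb E|\xi_i|^3/\sigma^2$ (Goldstein, 2010, Theorem 1.1). Here $|\xi_i|\le2$ and $\sigma^2=4V$, which gives the first claim. The second follows from the Berry–Esseen theorem when $\sigma$ exceeds a large constant, and from Chebyshev's inequality otherwise.

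(b) Monotonicity follows by conditioning on the added summands. If $X'$ is an independent copy of $X_A$, then $\psi\le\mathbb E|X_A-X'|\le2\psi$. The integer variable $\xi=(X_A-X')/2$ has $\mathbb E\xi^2=2V$ and $\mathbb E\xi^4\le2V+12V^2$. The estimate for $\psi$ follows from
$$(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\le\mathbb E|\xi|\le\min\{\mathbb E\xi^2,(\mathbb E\xi^2)^{1/2}\}.$$

(c) The variable $W=(X_A+|A|)/2$ is a sum of Bernoulli variables and has variance $V$. Let $j$ be an integer median of $W$, and put $\phi(t)=\mathbb E\exp(\mathrm it(W-j))$. Fejér's identity gives
$$\psi(A)=\frac1\pi\int_{-\pi}^{\pi}\frac{1-\operatorname{Re}\phi(t)}{1-\cos t}\,dt.\tag{1}$$
We have $|\phi(t)|\le\exp(-V(1-\cos t))$. For $|t|\le1$, expanding each factor and using (a) gives
$$\log|\phi(t)|=-Vt^2/2+O(Vt^4),\qquad \arg\phi(t)=O(|t|+V|t|^3).$$
Hence, on all of $[-\pi,\pi]$,
$$|\operatorname{Re}\phi(t)-\exp(-Vt^2/2)|\le C(t^2+Vt^4+V^2t^6)\exp(-cVt^2).$$
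Replacing $\operatorname{Re}\phi$ with $\exp(-Vt^2/2)$ thus changes (1) by $O(V^{-1/2})$. Integration by parts turns the resulting expression into
$$\frac2\pi\int_0^\pi Vt\cot(t/2)\exp(-Vt^2/2)\,dt.$$
Since $t\cot(t/2)=2+O(t^2)$, this proves (c) for $\psi$.

(d) Suppose first that all $v_i\le\epsilon$. Let $I_i$ indicate that user $i$'s attribute differs from its sign. Its mean $\nu_i\le1/2$ satisfies $v_i=\nu_i-\nu_i^2$, so $\sum\nu_i^2\le4\epsilon V$. Up to a constant, $X_A/2$ equals $\sum_{-}I_i-\sum_{+}I_i$, where the sums run over the users of each sign.

Replace the $I_i$ one at a time with Poisson variables of the same means. By Fourier inversion, the signed sum of the other terms has point probabilities at most $C/\sqrt{1+V}$. As a function of the replaced term, the expected absolute deviation from any integer therefore has second differences at most $C/\sqrt{1+V}$. Each replacement changes it by at most $C\nu_i^2/\sqrt{1+V}$.

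It remains to change the Poisson means from $\nu_i$ to $v_i$. Let $j$ be an integer median of $W=P^--P^+$. Increasing the mean of $P^-$ increases $\mathbb E|W-j|$ at rate $2\Pr(W\ge j)-1\le2\Pr(W=j)$, and $P^+$ is symmetric. So the upper right derivatives of the continuous nondecreasing function $g$ are at most $C/\sqrt{1+V}$ along the way. The total error is at most $C\epsilon V/\sqrt{1+V}$, as required.

Letting $\epsilon\to0$ with $V^\pm$ fixed transfers (b) and (c) from $\psi$ to $g$. The case $V\ge1/\epsilon$ then follows from (c). ∎

For each source, draw an independent *stack* of $2T$ i.i.d. feature vectors. In Appendix C, the algorithm reads the first half in order and the oracle reads the second half.

**Lemma A.2.** *Let $K\le T$, $\epsilon\le1$ and $b=C_0\log(LT)/\epsilon$. The following holds with probability at least $1-1/(LT)$. Take any two intervals of one stack, of lengths $N\ge1$ and $\ell$, and let $\hat\mu$ be the empirical law of the first. For every intersection $B$ of two open or closed affine halfspaces, the number $\#B$ of points of the second interval in $B$ satisfies*
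$$|\#B-\ell\hat\mu(B)|\le\epsilon\ell\hat\mu(B)+b(1+\ell/N).\tag{2}$$

*Proof.* These sets have bounded VC dimension. For $N$ draws from a law $\mu$, the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability $1-\delta$ and for all $B$,
$$|\hat\mu(B)-\mu(B)|\le C\sqrt{\max\{\mu(B),\hat\mu(B)\}\log(2N/\delta)/N}.$$
A union bound and the AM–GM inequality give $|\hat\mu(B)-\mu(B)|\le\epsilon\mu(B)/3+b/(2N)$ for every interval of every stack, with $N$ its length. Comparing two intervals gives (2). ∎

## B Proof of Theorem 3.1

### B.1 Increasing returns imply regret

In an erasure instance, let $J$ be the number of records received.

**Lemma B.1.** *Suppose that a family of erasure instances admits a function $H:\{0,\dots,T\}\to[0,T]$ and an integer $j_0\le T/2$ with the following properties, where $h=H(j_0)/j_0$.*

1. *$H$ is $C\Lambda$-Lipschitz. If all $\theta_k\le2j_0/T$, then every purchasing strategy satisfies $|\mathbb E\max_AG(A)-\mathbb EH(J)|\le C\sqrt{\Lambda T}$.*
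2. *$j_0\asymp T/\Lambda$, $H(j_0)\asymp T$, and $H(j)\le hj$ for $j\le j_0$.*
3. *$H(j)\le hj-c\Gamma(\Lambda j)$ for $j\le cj_0$.*

*Then $\mathcal R\ge c\rho-C\sqrt{\Lambda T}$.*

*Proof.* Let $\delta\le1/4$ be a small constant, chosen below. Suppose first that $\Lambda K\le\delta T$. Take $n\in[\Lambda K,\delta T]$ and set
$$\epsilon=\delta\sqrt{\Lambda K/n},\qquad\theta=j_0/T,\qquad p=h\theta\le1.$$
In instance 0, every paid source has match rate $(1-\epsilon)\theta$. Instance $k$ differs only in that $\theta_k=(1+\epsilon)\theta$. Let $F=\{J\ge\theta n\}$.

Put $d(j)=hj-H(j)$ for $j\le j_0$, and $d(j)=0$ otherwise. Then $d\ge0$ and
$$H(j)\le hj-d(j)+C\Lambda(j-j_0)_+.\tag{3}$$
The count $J$ is dominated by a binomial variable with parameters $T$ and $\max_k\theta_k$. So $\Lambda\mathbb E_0(J-j_0)_+$ and $\Lambda\mathbb E_k(J-(1+\epsilon)j_0)_+$ are both $O(\sqrt{\Lambda T})$.

*Instance 0.* Here $\mathrm{OPT}\ge0$, and the expected payment is $h\mathbb E_0J/(1-\epsilon)$. By (3),
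$$\mathrm{Reg}_0\ge\mathbb E_0[\epsilon hJ+d(J)]-C\sqrt{\Lambda T}.$$
On $F$, either $J>cj_0$ or property 3 applies. Since $\Gamma$ is increasing and concave with $\Gamma(0)=0$,
$$\mathrm{Reg}_0\ge c\Pr\nolimits_0(F)\min\{\epsilon T,\ \epsilon n+\Gamma(n)\}-C\sqrt{\Lambda T}.\tag{4}$$

*Instance $k$.* The oracle can buy $\lfloor T/(1+\epsilon)\rfloor$ times from source $k$ and use the free source otherwise. Then $\mathbb E|J-j_0|\le1+\sqrt{j_0}$, so
$$\mathrm{OPT}_k\ge\frac{\epsilon}{1+\epsilon}H(j_0)-C\sqrt{\Lambda T}.$$
The algorithm's expected payment is at least $h\mathbb E_kJ/(1+\epsilon)$. Outside $F$ we have $J<\theta n\le j_0$. Hence (3) gives
$$\begin{aligned}\mathrm{ALG}_k&\le\epsilon h\mathbb E_kJ+C\Lambda\mathbb E_k(J-j_0)_++C\sqrt{\Lambda T}\\&\le\epsilon n+C\epsilon T\Pr\nolimits_k(F)+C\sqrt{\Lambda T}.\end{aligned}$$
Therefore
$$\mathrm{Reg}_k\ge\big(c-\delta-C\Pr\nolimits_k(F)\big)\epsilon T-C\sqrt{\Lambda T}.\tag{5}$$

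*Testing.* Stop the interaction when the number of records reaches $\theta n$, or at time $T$. In instance 0, the expected number of paid queries up to this time is at most $(\theta n+1)/((1-\epsilon)\theta)\le Cn$. Some paid source $k$ thus receives at most $Cn/K$ of them in expectation.

Each query to $k$ contributes at most $C\epsilon^2\theta$ to the Kullback–Leibler divergence between instances 0 and $k$, and other queries contribute nothing. The stopped transcripts therefore have divergence at most $C\delta^2$. They determine $F$, so Pinsker's inequality gives $\Pr_k(F)\le\Pr_0(F)+C\delta$.

Fix $\delta$ small enough. Using (5) if $\Pr_0(F)\le\delta$ and (4) otherwise, we get
$$\mathcal R\ge c\min\{\epsilon T,\ \epsilon n+\Gamma(n)\}-C\sqrt{\Lambda T}.$$

Now let $n$ be the smaller of $\delta T$ and the root of $\Gamma(n)=T\sqrt{\Lambda K/n}$. Since $\Gamma(n)\le n$, we have $n\ge\Lambda K$. Moreover $\rho\le2\epsilon T/\delta$, and either $\epsilon n=\delta\epsilon T$ or $\Gamma(n)=\epsilon T/\delta$. The claim follows.

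If $\Lambda K>\delta T$, use only $\lfloor\delta T/\Lambda\rfloor\ge2$ sources and make the others copies of the free source. For this number of sources, $\rho$ already has order $T$. ∎

### B.2 Mild weights

Let $L_0\le L\le(1-\eta)L_c$, where $L_0$ is a large constant. Take $u_t=1$ and $\mathbb Ea_t=2/L$, and let the record be $a_t$. A record is negative with probability $q=1/2-1/L$. Define $H(j)$ as $\max_AG(A)$ when there are $\lfloor qj\rfloor$ negative records, $j-\lfloor qj\rfloor$ positive records and $T-j$ blanks. Let $j_0$ maximize $H(j)/j$ over $j\ge1$, and put $h^\circ=q(1+L/2)$.

*A large campaign.* Let $j_1=\lfloor T/(1+qL/2)\rfloor\asymp T/L$. With $j_1$ records, select all the negative ones and $\lfloor qLj_1/2\rfloor$ blanks. Then $|S|\le1$ and $V\le T/4$, so Lemma A.1(a) gives
$$H(j_1)\ge h^\circ j_1-L\sqrt{2T/\pi}-5L.$$
We have $h^\circ j_1\ge T-C(T/L+L)$ and $L\sqrt{2T/\pi}\le(1-\eta)T$. Thus $H(j_1)\ge\eta T/2$, and for some constant $c_1>0$,
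$$h\ge c_1L,\qquad h\ge h^\circ-CL^2/\sqrt T.\tag{6}$$

*Small campaigns.* With $j$ records, consider a set $A$ containing $i\le qj$ negative records, $i'$ positive records and $m$ blanks. We have $\mathbb E|X_A|\ge i'-i+2m/L$, and $\mathbb E|X_A|\ge c\sqrt m$ by Lemma A.1(b). Averaging these bounds gives
$$G(A)\le h^\circ j-cL\sqrt m.$$
If $m\le c_1Lj/4$, then $G(A)\le j+m\le hj-c_1Lj/2$. Otherwise (6) gives
$$hj-G(A)\ge L\sqrt{Lj}\,\big(c-C\sqrt{Lj/T}\big).$$
So $H(j)\le hj-c\Gamma(Lj)$ whenever $j\le c_2T/L$, for some constant $c_2>0$. This forces $j_0>c_2T/L$. Also $j_0\le T/h\le T/(c_1L)\le T/2$. Properties 2 and 3 follow.

Changing one user's signal changes $\max_AG(A)$ by at most $2L$, so $H$ is $2L$-Lipschitz. The number of negative records minus $qJ$ is the final value of a martingale, with second moment at most $\mathbb EJ\le2j_0$. The error in property 1 is therefore at most $2L(1+\sqrt{2j_0})\le C\sqrt{LT}$.

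### B.3 Strict weights

Let the true utility and the attribute be independent uniform signs. The record reveals the utility. If the utility is 1, the record also contains a group label, which is wrong with probability $\nu\le1/4$.

Unlabelled users have $u\le0$ and $\alpha=0$. By Jensen's inequality, removing them does not decrease $G$. Let $\psi_i$ be the expected absolute imbalance of $i$ pairs of users with opposite labels. Their sum is symmetric, so (1) gives
$$\psi_i=\frac1\pi\int_{-\pi}^\pi\frac{1-\chi(t)^i}{1-\cos t}\,dt,\qquad\chi(t)=1-2\nu(1-\nu)(1-\cos t)\in[0,1].$$
Thus $\psi_i$ is nondecreasing and concave in $i$. Put $f(i)=2i-L\psi_i$ and $H(j)=\max_{0\le i\le j/4}f(i)$. The increments of $f$ are at most 2, and $f(i)/i$ is nondecreasing.

Suppose that an optimal set contains $i_+$ and $i_-$ users with the two labels. Its value is nonnegative, so $|i_+-i_-|\le2T/L\le2\sqrt T$. By symmetry of the paired part, its expected absolute imbalance is at least $\psi_{\min(i_+,i_-)}$. Hence $\max_AG(A)$ is within $2\sqrt T$ of $\max_{i\le\min(J_+,J_-)}f(i)$, where $J_\pm$ count the labels received. The variables $J_\pm-J/4$ are final values of martingales and have second moment at most $T$. Property 1 follows.

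Let $i_1=\lfloor T/16\rfloor$ and $j_0=8i_1$. For a small constant $c_3$, choose $\nu$ so that
$$\mu:=i_1\nu(1-\nu)=c_3\max\{T/L,\ T^2/L^2\}.$$
This is possible because $L\ge\sqrt T$. Since $1-\chi(t)^{i_1}\asymp\min\{1,\mu t^2\}$, we have
$$L\psi_{2i_1}\le CL\min\{\mu,\sqrt\mu\}\le C\sqrt{c_3}\,T\le i_1.$$
So $H(j_0)=f(2i_1)\ge3i_1$, and the monotonicity of $f(i)/i$ gives property 2. Moreover,
$$2\psi_{i_1}-\psi_{2i_1}=\frac1\pi\int_{-\pi}^\pi\frac{(1-\chi(t)^{i_1})^2}{1-\cos t}\,dt\ge c\min\{\mu^2,\sqrt\mu\}.$$
For $j\le j_0/2$, using $f(i_1)\ge0$, we obtain
$$H(j)\le\frac{jf(i_1)}{4i_1}=hj-\frac{jL(2\psi_{i_1}-\psi_{2i_1})}{8i_1}\le hj-cj\min\{1,T/L\}.$$
This is property 3.

### B.4 Removing the error term

We first show that $\mathcal R\ge c\min\{T,\sqrt{KT}\}$ for every $L$. Let the utility and the attribute be independent uniform signs. All sources are free and reveal the attribute. Source $k$ also reveals the utility with probability $\theta_k\in[1/2,3/4]$.

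Any algorithm earns at most $\frac12\sum_t\mathbb E\theta_{k_t}$. The oracle can use the best source, select all users with revealed utility 1, and restore exact balance with users whose utility is unrevealed. This fails with probability at most $C\exp(-cT)$, in which case it selects nobody. Thus $\mathrm{OPT}\ge\frac12T\max_k\theta_k-C$.

The feedback is equivalent to that of a Bernoulli bandit with means $\theta_k$. Bandits with means in $[1/2,3/4]$ have minimax pseudo-regret at least $c\min\{T,\sqrt{KT}\}$ (Auer et al., 2002, proof of Theorem 5.1). This proves the claim.

For mild $L\ge L_0$, we have $\rho\ge cL^{1/6}\sqrt{LT}$, so the error in Lemma B.1 is absorbed once $L_0$ is large. For $L<L_0$, we have $\rho\le C\min\{T,\sqrt{KT}\}$, and the claim suffices. For strict $L$, either the error is absorbed or $\rho\le C\sqrt T$, and the claim again suffices.

Every upper bound on $\mathrm{ALG}$ above allowed the selections to be made in hindsight. ∎

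## C Proof of Theorem 3.2

**Proposition C.1.** *Let $C_2$ be a large constant, and suppose that $\epsilon\le1/20$. Algorithm 1 has regret*

- *$O(n+\epsilon T)$ in passive mode, if $L$ is mild or $\epsilon^3T\ge1$;*
- *$O(L\sqrt n+\epsilon T)$ in active mode, if $L$ is mild;*
- *$O(nT/L+\epsilon T)$ in active mode, if $L\ge C_2T$.*

This implies the first claim of the theorem. If $K>T$ or $\epsilon>1/20$, selecting nobody has regret at most $2T$, which suffices. For strict $L<C_2T$, use passive mode with $n=K^{1/3}T^{2/3}/2$. Otherwise, take $n$ to be half of a minimizer in the definition of $\rho$, and use the mode that gives $\Gamma(n)$.

We work on the event of Lemma A.2, whose complement contributes $O(1)$ to the regret. The choice of parameters gives
$$\Lambda bK\log(LT)\,T/n=C_0\epsilon T,\qquad K\log^2(LT)\le\epsilon^2T.\tag{7}$$
In particular, $\Lambda\le C\epsilon T$ and $\epsilon^2T\ge1$.

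### C.1 Selection within a block

Let $S^\pm$ denote the sum of $|\alpha|$ over the users of sign $\pm$ in a set.

**Lemma C.2.** *Take a reference interval of length $N$ and a target interval of length $\ell$ in one stack. For a halfspace $Q$, let $\hat m,\hat u,\hat s,\hat s^\pm,\hat v,\hat v^\pm$ be the values of $|A|,U,S,S^\pm,V,V^\pm$ for the reference users in $Q$, divided by $N$. Put $r=b(1+\ell/N)$. An online rule selects a set $A$ of target users with the following properties.*

- *For mild $L$:* $\ |U-\ell\hat u|\le C(\epsilon\ell+r)$, $\ |S-(1-\epsilon)\ell\hat s|\le Cr$, *and* $V\le(1+\epsilon)\ell\hat v+r$.
- *For strict $L$: the quantities $|A|,U,S^\pm$ are within $C(\epsilon\ell+r)$ of $\ell\hat m,\ell\hat u,\ell\hat s^\pm$, and $V^\pm\le\ell\hat v^\pm$.*

*Proof.* Integrating over level sets extends (2) to sums of $f\mathbf 1_Q$, for $f\in\{1,u_+,u_-,\alpha_+,\alpha_-,v\}$.

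For mild $L$, accept a user in $Q$ of sign $\sigma$ if the current $S^\sigma$ is at most $(1-\epsilon)\ell\hat s^\sigma+r$. By (2), the final $S^\sigma$ is within $r+1$ of $(1-\epsilon)\ell\hat s^\sigma$. Applying (2) to the first $\lfloor(1-2\epsilon)\ell\rfloor$ users shows that none of them in $Q$ is rejected. The bounds follow.

For strict $L$, accept a user in $Q$ unless this would make the number of accepted users with $v^\sigma\ge z$ exceed $\ell\hat\mu(Q\cap\{v^\sigma\ge z\})$, for some sign $\sigma$ and some $z>0$. Integrating over $z$ gives $V^\sigma\le\ell\hat v^\sigma$.

Assign one violated threshold to each rejection of sign $\sigma$, and let $z$ be the smallest of them. All these rejected users have $v^\sigma\ge z$, and the quota at $z$ is filled to within one. By (2), there are at most $\epsilon\ell+r+1$ such rejections. The remaining bounds follow. ∎

In a block of $\lceil xw(k,Q)\rceil$ purchases, we apply this rule to the first $\lfloor xw(k,Q)\rfloor$ users, with the plan's sample as reference. The rounding is absorbed in $Cr$.

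The inequalities of Lemma C.2 are preserved by nonnegative linear combinations. Consider a combination with total length at most $T$, total error parameter $r$, planned vector $Y$ and realized vector $Y'$. For a large enough constant $C_1$,
$$\Phi(Y')\ge\Phi(Y)-C_1(\epsilon T+\Lambda r).\tag{8}$$
For strict $L$, this follows from the monotonicity of $g$. For mild $L$, the function $\gamma$ is nondecreasing in $|S|$ and $V$, and Lipschitz in $(S,\sqrt V)$. We also have $\sqrt{V'}\le\sqrt V+\epsilon\sqrt T+\sqrt r$ and $L\le C\sqrt T$, which gives (8).

### C.2 Optimism

Let $G^\star$ be the oracle's realized gross value minus its payments, so that $\mathbb EG^\star=\mathrm{OPT}$.

**Lemma C.3.** *Every plan chosen by Algorithm 1 satisfies $\Phi(T\hat y(w))\ge0$ and*
$$\Phi(T\hat y(w))-Tp(w)\ge G^\star-C\epsilon T-C_1\Lambda bT\omega(w).$$

*Proof.* Replacing every $Q$ with the empty set preserves $p$ and $\omega$ and makes $\Phi$ zero. This proves the first claim.

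Let $A$ be the oracle's set. We show that some $A'\subseteq A$ satisfies $\Phi(Y(A'))\ge G(A)-C\epsilon T$. For mild $L$, take $A'=A$ and use Lemma A.1(a).

For strict $L$, the inequality $G(A)\ge0$ gives $|S|\le T/L\le\epsilon T$ and $L\psi(A)\le T$. If $V\le\epsilon^2T$, remove the at most $\epsilon T$ users with $v>\epsilon$, and apply Lemma A.1(b,d). This case always holds when $L\ge C_2T$, because then $V\le CT/L\le1/2$. In the remaining case $V>\epsilon^2T\ge1/\epsilon$, and Lemma A.1(d) applies to $A'=A$.

Every subset sum of a finite family of vectors is a convex combination of sums over halfspaces $Q$. Indeed, each vertex of the zonotope generated by the family is such a sum.

Suppose that the oracle buys $T_k>0$ times from source $k$. Decompose that source's contribution to $Y(A')$ into halfspace sums. For each halfspace, apply Lemma C.2 with the oracle's sample as reference and the algorithm's $N_k$ users as target. Multiply the result by $T_k/N_k$.

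Decomposing the resulting subsets into halfspaces again yields a plan $w'$ with $w'_k=T_k/T$. Its payment $Tp(w')$ equals the oracle's. Its total error parameter is at most
$$\sum_kb(1+T_k/N_k)=bK+bT\omega(w').$$
By (7) and (8), the objective of step 2 at $w'$ is at least $G^\star-C\epsilon T$. The chosen plan does at least as well. ∎

### C.3 Counting epochs

Each exploration epoch except the last at least doubles some $N_k$. So there are at most $K\log_2T+2$ epochs, including step 3. Rounding adds at most 14 rounds per epoch. By (7) and induction over the epochs, these rounds and step 1 fit within the $\epsilon^2T$ reserved rounds.

Write $\ell_e,w_e,\omega_e$ for the quantities of epoch $e$, and use the index $*$ for step 3. Since $x\le\log_2(1+x)$ on $[0,1]$, the exploration epochs satisfy
$$\sum_e\ell_e\omega_e\le\sum_k\sum_e\log_2\frac{N_{k,e+1}}{N_{k,e}}\le K\log_2T.$$
Hence $\omega_*\le K\log_2T/n$. Summing now over all epochs, (7) gives
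$$\Lambda b\sum_e(1+\ell_e\omega_e)\le C\epsilon T,\qquad\Lambda bT\omega_*\le C\epsilon T.\tag{9}$$

Put $Y_e=T\hat y(w_e)$ and $\lambda_e=\ell_e/T$. Add a dummy epoch with $Y_e=0$, zero price and $\lambda_e=\epsilon^2$. The weights then sum to one, and $1-\lambda_*=n/T+\epsilon^2$.

The total payment is at most $\sum_e\ell_ep(w_e)+\epsilon^2T$. Let $A$ be the algorithm's final set. By Lemma C.3 and (9), its net value falls short of $G^\star$ by at most each of
$$\sum_e\lambda_e\Phi(Y_e)-G(A)+C\epsilon T\qquad\text{and}\qquad\Phi(Y_*)-G(A)+n+C\epsilon T.\tag{10}$$
We use the first bound in active mode and the second in passive mode.

### C.4 Mild weights

Each execution is one pass with the rule of Lemma C.2. In passive mode, Lemma A.1(a), (8) and (9) give
$$G(A)\ge\Phi(\lambda_*Y_*)-C\epsilon T\ge\Phi(Y_*)-n-C\epsilon T.$$
In active mode they give $G(A)\ge\Phi(\sum_e\lambda_eY_e)-C\epsilon T$. Put $\bar\sigma=\sum_e\lambda_e\sqrt{V_e}$. Then
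$$\Big(\sum_e\lambda_eV_e\Big)^{1/2}-\bar\sigma\le\Big(\sum_e\lambda_e(\sqrt{V_e}-\sqrt{V_*})^2\Big)^{1/2}\le\sqrt{n+\epsilon^2T}.$$
Since $\gamma$ is convex and Lipschitz in $(S,\sqrt V)$,
$$\Phi\Big(\sum_e\lambda_eY_e\Big)\ge\sum_e\lambda_e\Phi(Y_e)-C(L\sqrt n+\epsilon T).$$
With (10), this proves both claims for mild weights.

### C.5 Strict weights

*Both signs are available.* For $V\le T/4$ we claim that
$$Lg(V^+,V^-)\ge(1+\eta/2)\,4V.\tag{11}$$
If $V$ exceeds a large constant, this follows from Lemma A.1(c), because $L_c\sqrt{8V/\pi}=2\sqrt{TV}\ge4V$. For smaller $V$, it follows from $g\ge cV$ and $L\ge\sqrt T$.

Extend the hatted quantities of Lemma C.2 to a plan by averaging over its actions. The inequality $\Phi(T\hat y)\ge0$ and (11) give
$$\hat m\ge\hat u\ge\tfrac{24}\eta|\hat s|+(1+\eta/2)\,4\hat v.$$
Since $|\alpha|\ge1-4v$, we have $\hat s^++\hat s^-\ge\hat m-4\hat v\ge\eta\hat m/3$. Therefore
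$$\hat s^\pm\ge\eta\hat m/12.\tag{12}$$

*Executing a plan.* The users produced by the rule of Lemma C.2 are *candidates*. If $\hat v\le\epsilon^2$, discard the candidates with $v>\epsilon$. There are at most $\epsilon\ell$ of them in an epoch of length $\ell$.

Let $D=C(\epsilon\ell+b+b\ell\omega)>C_{\rm med}$, with $C$ large. In any pass of length $x\le\ell$, the remaining candidates have $|A|,U,S^\pm$ within $D$ of $x\hat m,x\hat u,x\hat s^\pm$, and they satisfy $V^\pm\le x\hat v^\pm$.

We maintain the invariant that, between epochs, zero is a median of the cumulative imbalance $X$. Put $M=\frac{12}\eta(\ell|\hat s|+5D)$. If $\ell\hat m\le M$, make the purchases and select nobody. Otherwise let $\ell'=M/\hat m$ and run two passes.

1. In a pass of length $\ell-\ell'$, select all candidates.
2. In a pass of length $\ell'$, select candidates of sign $-$ while $\Pr(X>0)>1/2$, and candidates of sign $+$ while $\Pr(X<0)>1/2$.

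After the first pass, $|\mathbb EX|\le C_{\rm med}+\ell|\hat s|+2D$. Suppose that $\Pr(X>0)>1/2$; the other case is symmetric. By (12), the candidates of the second pass have $S^-\ge\ell|\hat s|+4D$. Selecting all those of sign $-$ would give $\mathbb EX<-C_{\rm med}$. By Lemma A.1(a), the condition $\Pr(X>0)>1/2$ must therefore fail at some point.

One user changes the integer $X$ by one. So when the condition first fails, we still have $\Pr(X\ge0)>1/2$. Zero is then a median, and the invariant is restored.

In all cases, the users selected in the epoch satisfy $V^\pm\le\ell\hat v^\pm$ and
$$U\ge\ell\hat u-2M-2D\ge\ell\big(\hat u-\tfrac{24}\eta|\hat s|\big)-CD.\tag{13}$$
By (9), the values of $D$ sum to $O(\epsilon T)$. By the invariant, the expected final penalty is $L\psi(A)$. Also, $\Phi(Y_e)\ge0$ gives $Lg(V_e^+,V_e^-)\le T$.

*Passive mode.* Here $V^\pm(A)\le V_*^\pm$. We claim that $\psi(A)\le(1+C\epsilon)g(V_*^+,V_*^-)$.

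If $V_*\le\epsilon^2T$, all selected users have $v\le\epsilon$, and Lemma A.1(b,d) applies. Otherwise $V_*\ge1/\epsilon$. Add fictitious users to $A$ until $V^\pm=V_*^\pm$. This does not decrease $\psi$, and Lemma A.1(d) applies again.

With (13), we get $G(A)\ge\Phi(Y_*)-n-C\epsilon T$, and (10) concludes.

*Active mode, $L\ge C_2T$.* Every plan has $V_e\le CT/L\le1/2\le\epsilon^2T$, so all selected users have $v\le\epsilon$. Write $\mathbf V_e=(V_e^+,V_e^-)$ and $\bar{\mathbf V}=\sum_e\lambda_e\mathbf V_e$. Lemma A.1 gives $L\psi(A)\le Lg(\bar{\mathbf V})+C\epsilon T$.

On the triangle $V^++V^-\le1/2$, we have $\Pr(P^-=P^+)>1/2$, so $g=2\mathbb E|P^--P^+|$. Its second derivatives are expected second differences of $2|\cdot|$, and are therefore bounded. Taylor's formula at $\bar{\mathbf V}$, together with the fact that the mean minimizes the mean squared distance, gives
$$g(\bar{\mathbf V})-\sum_e\lambda_eg(\mathbf V_e)\le C\sum_e\lambda_e\|\mathbf V_e-\mathbf V_*\|^2\le C(1-\lambda_*)\frac{T^2}{L^2}.$$
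With (13), this yields $G(A)\ge\sum_e\lambda_e\Phi(Y_e)-C(nT/L+\epsilon T)$. By (10), Proposition C.1 follows. ∎

### C.6 Observed attributes

Suppose that every source reveals the attribute, and let $L\ge1$ be arbitrary. Run the strict version of Algorithm 1, with $\Lambda=1$, in active mode with $n=T/2$.

The analysis above used the size of $L$ only to control the terms involving $V$ and the oracle's $|S|$. Now $V=0$ always. The oracle may also be assumed to have $S=0$, since removing a user from the larger group loses at most 1 and saves $L$. The regret is therefore $O(\epsilon T)=O(\sqrt{KT}\log(LT))$. This completes the proof of Theorem 3.2. ∎
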